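# A NECESSARY AND SUFFICIENT CONDITION FOR STRONG CONVERGENCE OF COMPOSITE HALPERN–MANN ALGORITHMS

Claude

*Autonomous unpublished manuscript*

We determine the parameters for which a composite Halpern–Mann algorithm converges strongly to the projection of its anchor, for every nonexpansive mapping with a fixed point in every real Hilbert space. The algorithms considered are one-step schemes that evaluate the mapping a bounded number of times per step and form convex combinations with prescribed weights. Such an algorithm converges for all these mappings if and only if it does so for the rotations of the complex plane and for $z\mapsto|z|$. In particular, we characterize the parameter sequences of Halpern's iteration in Hilbert spaces, and we show that they do not form a Borel set. An application to split variational inequality and inclusion problems is given.

**Keywords:** Halpern iteration, Mann iteration, nonlinear ergodic theorem, split variational inequality, Hilbert spaces

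**MSC2020:** 47H09, 47H25, 47J25, 47J26, 65K15

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. We identify the Euclidean plane with $\mathbb C$ and denote the unit circle by $\mathbb T$. A mapping $T$, with fixed point set $\mathrm{Fix}(T)$, is called:

(a) nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$;

(b) $k$-inverse strongly monotone if $\langle Tx-Ty,x-y\rangle\ge k\|Tx-Ty\|^2$ for all $x,y$.

The resolvent of a maximal monotone operator $B$ is $J^B_\mu=(I+\mu B)^{-1}$. The set $VI(C,f)$ consists of the points $x\in C$ such that $\langle fx,y-x\rangle\ge0$ for all $y\in C$.

Let $A:H_1\to H_2$ be bounded and linear. Censor et al. [1] introduced the split variational inequality problem

$$x\in VI(C_1,f_1),\qquad Ax\in VI(C_2,f_2), \tag{1}$$

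and Byrne et al. [2] studied the split variational inclusion problem

$$0\in B_1x,\qquad 0\in B_2Ax. \tag{2}$$

To find a common solution, Guan [3] combined an anchor $u$ with a Mann step:

$$\begin{cases} z_n=x_n-\beta A^*(I-S_2)Ax_n,\\ y_n=S_1[\gamma_nu+(1-\gamma_n)z_n],\\ x_{n+1}=(1-\lambda_n)x_n+\lambda_ny_n,\end{cases} \tag{3}$$

where $S_i=P_{C_i}(I-\tau_if_i)J^{B_i}_{\mu_i}$ and $f_i$ is $k_i$-inverse strongly monotone. The convergence theorem of [3] keeps $\lambda_n$ away from $0$ and $1$ and requires $\gamma_n$ to vanish slowly and regularly. It allows $\tau_1=2k_1$, in which case $S_1$ can be any nonexpansive mapping. Hence, to know which parameters really work in (3), one must also answer this question for Halpern's iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n. \tag{4}$$

Call $\{\alpha_n\}\subset[0,1]$ *acceptable* if (4) converges strongly to $P_{\mathrm{Fix}(T)}u$ for every $H$ and $C$, every nonexpansive $T:C\to C$ with a fixed point, and all $u,x_0\in C$. In 1967, Halpern [4] showed that $\alpha_n\to0$ and $\sum\alpha_n=\infty$ are necessary. Lions [5], Wittmann [6] and Xu [7] obtained sufficient conditions by restricting the differences $\alpha_{n+1}-\alpha_n$. Suzuki [8], who attributes the characterization problem to Reich, narrowed the gap between the necessary and the sufficient conditions. To our knowledge, it has not been closed. For averaged mappings the two conditions of Halpern suffice [9, 10]. Composite variants have been treated one at a time, each under its own sufficient conditions; see, e.g., [11, 12].

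We characterize convergence for all one-step schemes that use a bounded number of evaluations of $T$ per step and prescribed convex combinations (Theorem 3.1). No compactness is assumed, and yet convergence is decided in the plane. Such a reduction is not automatic. Mann's iteration converges strongly for linear mappings [13] and in finite dimensions, but not in general [14], and even Cesàro means of firmly nonexpansive iterates can fail to converge strongly [15]. We then describe the acceptable sequences (Corollary 3.1), show that no Borel condition describes them (Theorem 3.2), and return to (3) (Theorem 4.1).

The necessity part is elementary, and the work lies in the sufficiency. Averaging the nonexpansiveness inequality and using the asymptotic stationarity of orbits are ideas from nonlinear ergodic theory [16, 17, 18]. Testing linear averages on characters is classical [19]. Random walk representations of Mann iterations appear in [20].

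## 2. Preliminaries

We collect three known results and one identity.

**Lemma 2.1.** (Herglotz; [21, Chapter I]) *Let $R(s,t)$, $s,t\in\{0,1,2,\dots\}$, be a real symmetric positive semidefinite kernel with $R(s+1,t+1)=R(s,t)$. Then $R(s,t)=\int_{\mathbb T}\omega^{s-t}\,d\sigma(\omega)$ for a finite positive measure $\sigma$.*

**Lemma 2.2.** ([22, Theorem 27.1]) *In the space of trees on $\mathbb N$, with the product topology, the trees that have an infinite branch do not form a Borel set.*

**Lemma 2.3.** ([7]) *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-t_n)s_n+t_nv_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $v_n\to0$. Then $s_n\to0$.*

**Lemma 2.4.** *Let $\gamma+\sum_j\pi_j=1$, $w=\gamma u+\sum_j\pi_jy_j$ and $w'=\gamma u'+\sum_j\pi_jy_j'$. Then*

$$\langle w',w\rangle=\sum_j\pi_j\langle y_j',y_j\rangle-\sum_j\pi_j\langle y'_j-w',y_j-w\rangle+\gamma\langle u',w\rangle+\gamma\langle w',u-w\rangle .$$

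This follows by expanding the second sum.

## 3. Main results

**Algorithm 1.** Fix an integer $r\ge1$. For $n\ge0$ and $0\le j<i\le r+1$, let $\gamma_{n,i},\pi_{n,ij}\ge0$ satisfy $\gamma_{n,i}+\sum_{j<i}\pi_{n,ij}=1$. Given $u,x_0\in C$, put $y_{n,0}=x_n$ and

$$\begin{cases} w_{n,i}=\gamma_{n,i}u+\sum_{j<i}\pi_{n,ij}\,y_{n,j}, & 1\le i\le r+1,\\ y_{n,i}=Tw_{n,i}, & 1\le i\le r,\\ x_{n+1}=w_{n,r+1}.\end{cases} \tag{5}$$

This includes Mann, Ishikawa and Noor steps, with the anchor inserted at any of their stages. We often omit the index $n$ within a step.

Consider the random walk that moves from stage $i\ge1$ to $j$ with probability $\pi_{ij}$ and stops with probability $\gamma_i$. It also stops on reaching $0$. Let $g_j=g_{n,j}$ be the probability that the walk from $r+1$ visits $j$, so that $g_{r+1}=1$ and $g_j=\sum_{i>j}g_i\pi_{ij}$. Put

$$\delta_n=\sum_{i=1}^{r+1}g_{n,i}\gamma_{n,i}=1-g_{n,0},\qquad \varepsilon_n=\sum_{i=1}^{r}g_{n,i}\gamma_{n,i}^2 .$$

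If $T$ is multiplication by $\omega\in\mathbb C$, then (5) reads

$$x_{n+1}=a_n(\omega)x_n+b_n(\omega)u.$$

The polynomials $a_n,b_n$ have degree at most $r$ and nonnegative coefficients, and $b_n(1)=\delta_n=1-a_n(1)$. Define

$$e_{n+1}=(1-\delta_n)e_n+\varepsilon_n,\qquad \varphi_{n+1}=a_n\varphi_n+b_n,\qquad e_0=0,\quad\varphi_0=0 .$$

Our conditions are:

(C1) $\sum_n\delta_n=\infty$;

(C2) $e_n\to0$;

(C3) $\varphi_n(\omega)\to0$ for every $\omega\in\mathbb T\setminus\{1\}$.

**Theorem 3.1.** *The following assertions about the coefficients of Algorithm 1 are equivalent.*

*(a) For every real Hilbert space $H$, every nonempty closed convex $C\subseteq H$, every nonexpansive $T:C\to C$ with $\mathrm{Fix}(T)\neq\emptyset$, and all $u,x_0\in C$, we have $x_n\to P_{\mathrm{Fix}(T)}u$.*

*(b) This convergence holds for all $u,x_0$ when $H=C=\mathbb C$ and $T$ is either $z\mapsto\omega z$, with $\omega\in\mathbb T\setminus\{1\}$, or $z\mapsto|z|$.*

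*(c) Conditions (C1)–(C3) hold.*

We begin with a summation rule for one step. For $c_1,\dots,c_{r+1}\ge0$, let $c_i^*$ be the expected sum of $c$ over the positive stages visited by the walk from $i$. Thus $c_i^*=c_i+\sum_{1\le j<i}\pi_{ij}c_j^*$.

**Lemma 3.1.** *(i) If real numbers satisfy $\xi_i=c_i+\sum_{j<i}\pi_{ij}\eta_j$ for $1\le i\le r+1$, then*

$$\xi_{r+1}=(1-\delta_n)\eta_0+\sum_{i=1}^{r+1}g_ic_i+\sum_{i=1}^rg_i(\eta_i-\xi_i).$$

*(ii) If $c\ge0$, then $g_ic_i^*\le c^*_{r+1}=\sum_jg_jc_j$ and $(c_i^*)^2\le(r+1)(c^2)^*_i$.*

*Proof.* For (i), multiply by $g_i$ and sum over $i$. In (ii), the first inequality follows from the Markov property. The second follows from the Cauchy–Schwarz inequality, since the walk visits at most $r+1$ positive stages. ∎

We prove sufficiency for slightly inexact evaluations, which are needed in Section 4.

**Proposition 3.1.** *Assume (C1)–(C3). Let $T:C\to C$ be nonexpansive, $\Gamma=\mathrm{Fix}(T)\ne\emptyset$, $u\in C$ and $p=P_\Gamma u$. Let $x_n=y_{n,0}$, $w_{n,i}$, $y_{n,i}$ be bounded families in $C$ that satisfy the first and third lines of (5). Suppose that, for some $\kappa\ge0$, all $n$ and $1\le i\le r$,*

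$$\|y_{n,i}-Tw_{n,i}\|\le\kappa\gamma_{n,i},\qquad \|y_{n,i}-p\|^2\le\|w_{n,i}-p\|^2+\kappa\gamma_{n,i}^2. \tag{6}$$

*Then $x_n\to p$.*

*Proof.* Let $K$ be the intersection of $C$ with a closed ball about $p$ that contains $u$ and all the points above. Then $T(K)\subseteq K$. The letter $M$ denotes constants that may depend on $r,\kappa,K$ and the auxiliary functions chosen below, but not on the indices $n,k,N$. We write $P[l]$ for the coefficient of $\omega^l$ in a polynomial $P$.

**Step 1. Windows and energy.** We have $|\varphi_n|\le1$ on $\mathbb T$. By (C3) and dominated convergence, $\nu_n:=\sum_{l\le r}\varphi_n[l]\to0$. Since $\nu_{n+1}\ge a_n[0]\nu_n+\delta_n$, we get $\delta_n\to0$. Moreover, the numbers defined by

$$\chi_0=\delta_0,\qquad\chi_{n+1}=a_n[0]\chi_n+\delta_{n+1}$$

satisfy $\chi_n\le\nu_n+\delta_n$ by induction, so $\chi_n\to0$.

Let $W_k$ be any intervals of integers with $\min W_k\to\infty$ and $\sum_{n\in W_k}\delta_n\to1$. Write $\sum^{(k)}$ for summation over $n\in W_k$ and $1\le i\le r+1$. For a scalar or vector function $F$ on $K$, put

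$$\mathcal M_k(F)=\sum\nolimits^{(k)}g_{n,i}\gamma_{n,i}F(w_{n,i}),\qquad\text{so that }\ \mathcal M_k(1)\to1 .$$

Steps 2–5 will show that every weak cluster point of $\mathcal M_k(I)$ belongs to $\Gamma$.

Since $\varepsilon_n=e_{n+1}-e_n+\delta_ne_n$, condition (C2) gives $\sum_{n\in W_k}\varepsilon_n\to0$. Put $\theta_i=\gamma_i^*\ge\gamma_i$. By Lemma 3.1(ii), $g_i\theta_i^2\le(r+1)(\varepsilon_n+\delta_n^2)$. Hence

$$\sum\nolimits^{(k)}g_i\theta_i^2\to0. \tag{7}$$

Let $V_i=\sum_{j<i}\pi_{ij}\|y_j-w_i\|^2$. For any $q\in H$, Lemmas 2.4 and 3.1(i) give

$$\begin{aligned}\|x_{n+1}-q\|^2+\sum_{i=1}^{r+1}g_iV_i\le{}&(1-\delta_n)\|x_n-q\|^2+2\sum_{i=1}^{r+1}g_i\gamma_i\langle u-q,w_i-q\rangle\\&+\sum_{i=1}^rg_i\big(\|y_i-q\|^2-\|w_i-q\|^2\big).\end{aligned} \tag{8}$$

For $q\in\Gamma\cap K$, put $D_q(y)=\|y-q\|^2-\|Ty-q\|^2\ge0$. By (6), the last bracket in (8) is at most $M\gamma_i-D_q(w_i)$. With $E_n=\delta_n+\sum_{i=1}^{r+1}g_iV_i$, summation of (8) yields

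$$\sum_{n\in W_k}\Big(E_n+\sum_{i=1}^rg_iD_q(w_i)\Big)\le M. \tag{9}$$

**Step 2. Comparison of one step with an orbit.** Fix $n$ and write $x=x_n$. Let $A_i(\omega)$ be the coefficient of $x_n$ in $w_i$ when $T$ is multiplication by $\omega$. Then $A_{r+1}=a_n$, $A_i(1)=1-\theta_i$, and

$$A_i[0]=\pi_{i0},\qquad A_i[l]=\sum_{1\le j<i}\pi_{ij}A_j[l-1]\quad(l\ge1).$$

Put $F_i=(\gamma+V)_i^*$. Then $\theta_i\le F_i$, $F_{r+1}=E_n$ and $g_iF_i\le E_n$. We claim that, for $0\le l\le r$,

$$\|w_i-T^lx\|\le M(1-A_i[l]),\qquad A_i[l]\,\|w_i-T^lx\|^2\le MF_i. \tag{10}$$

For $l=0$, both inequalities follow from the definitions. For $l\ge1$ we use induction on $i$, together with

$$\|y_j-T^lx\|\le\kappa\gamma_j+\|w_j-T^{l-1}x\|\qquad(j\ge1).$$

The first inequality follows from convexity of the norm, the bound $\gamma_j\le1-A_j[l-1]$, and

$$1-A_i[l]=\gamma_i+\pi_{i0}+\sum_{j\ge1}\pi_{ij}(1-A_j[l-1]).$$

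The left side of the second is at most

$$3\sum_{j\ge1}\pi_{ij}A_j[l-1]\big(\|w_i-y_j\|^2+\kappa^2\gamma_j^2+\|w_j-T^{l-1}x\|^2\big)\le MF_i.$$

This proves (10). Since $\sum_lA_i[l]+\theta_i=1$, it follows that

$$g_i\min_{l\le r}\|w_i-T^lx_n\|^2\le ME_n. \tag{11}$$

Next, let $m=r!$ and $\rho(y)=\|y-T^my\|$. This function is $2$-Lipschitz and $\rho\circ T\le\rho$. Put $d_l=\|x_{n+1}-T^lx_n\|$. If $0\le l<l'\le r$, then $l'-l$ divides $m$, so $\rho(T^lx_n)\le m\|T^lx_n-T^{l'}x_n\|$. Hence $\rho(x_{n+1})\le M(d_l+d_{l'})$, and (10) gives

$$a_n[l]\,a_n[l']\,\rho(x_{n+1})^2\le ME_n\qquad(l\ne l').$$

Also $d_l\le M(\delta_n+\sum_{l'\ne l}a_n[l'])$ by (10). Therefore

$$a_n[l]\big(\rho(x_{n+1})^2d_l+d_l^2\big)\le ME_n .$$

For any Lipschitz function $f$ on $K$,

$$|(f\rho^3)(y)-(f\rho^3)(y')|\le M\big(\rho(y)^2\|y-y'\|+\|y-y'\|^2\big).$$

Combining the last two inequalities, we obtain

$$a_n[l]\,\big|(f\rho^3)(x_{n+1})-(f\rho^3)(T^lx_n)\big|\le ME_n\qquad(0\le l\le r). \tag{12}$$

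**Step 3. Asymptotic invariance.** We claim that every Lipschitz function $h\ge0$ on $K$ with $h\circ T\le h$ satisfies

$$\mathcal M_k(h-h\circ T)\to0. \tag{13}$$

Put $f=h-h\circ T$, $\Psi=h\rho^3$ and $\Theta=f\rho^3\ge0$. For $l\ge1$ we have $\Psi(T^ly)\le\Psi(y)-\Theta(y)$. Apply (12) to $\Psi$ and sum over $l$. This gives

$$(1-a_n[0])\Theta(x_n)\le\Psi(x_n)-\Psi(x_{n+1})+ME_n .$$

By (9), the sums $\sum_{n\in W_k}(1-a_n[0])\Theta(x_n)$ are bounded. Now apply (12) to $\Theta$ with $l=0$, and use the recursion for $\chi_n$:

$$\delta_{n+1}\Theta(x_{n+1})\le\chi_{n+1}\Theta(x_{n+1})-\chi_n\Theta(x_n)+\chi_n\big[(1-a_n[0])\Theta(x_n)+ME_n\big].$$

Since $\chi_n\to0$ and $\delta_n\to0$, summation gives $\sum_{n\in W_k}\delta_n\Theta(x_n)\to0$.

We have $f\le h-h\circ T^m\le M\rho$, so $f^4\le M\Theta$. By Hölder's inequality, $\sum_{n\in W_k}\delta_nf(x_n)\to0$. Replacing $h$ by $h\circ T^l$, we also get $\sum_{n\in W_k}\delta_nf(T^lx_n)\to0$ for each $l\le r$. Finally,

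$$f(w_i)\le\sum_{l\le r}f(T^lx_n)+M\min_{l\le r}\|w_i-T^lx_n\| .$$

The contribution of the last term to $\mathcal M_k(f)$ tends to zero by the Cauchy–Schwarz inequality, (7), (9) and (11). This proves (13).

**Step 4. The weak limits and their mean.** Let $z_0$ be a weak cluster point of $\mathcal M_k(I)$. After passing to a subsequence, we may assume that, for all $s,t\ge0$,

$$\mathcal M_k(T^s)\rightharpoonup z_s\in K,\qquad \mathcal M_k\big(\langle T^s\cdot-p,\,T^t\cdot-p\rangle\big)\to R(s,t).$$

Apply (13) to $\|T^s\cdot-p\|^2$ and to $\|T^s\cdot-T^t\cdot\|^2$. By polarization, $R(s+1,t+1)=R(s,t)$. Let $\sigma$ be the measure of Lemma 2.1. Jensen's inequality and weak lower semicontinuity of the norm give, for every real polynomial $P$,

$$\Big\|\sum_sP[s](z_s-p)\Big\|^2\le\int_{\mathbb T}|P|^2d\sigma .$$

The polynomials $G_N=N^{-1}\sum_{s<N}\omega^s$ converge in $L^2(\sigma)$ to the indicator of $\{1\}$. Hence $N^{-1}\sum_{s<N}z_s$ converges in norm to some $q\in K$. Replacing $P$ by $P-P(1)G_N$ and letting $N\to\infty$, we find

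$$\Big\|\sum_sP[s](z_s-q)\Big\|^2\le\int_{\mathbb T\setminus\{1\}}|P|^2d\sigma. \tag{14}$$

For $v\in\Gamma\cap K$ and $w,y\in K$, nonexpansiveness is equivalent to

$$2\langle w-v,y-v\rangle-2\langle Tw-v,Ty-v\rangle\le D_v(w)+D_v(y).$$

Replace $w$ by $T^sw$ and apply $\mathcal M_k$ in the variable $w$. By (13) for $\|T^s\cdot-v\|^2$,

$$2\langle z_s-v,y-v\rangle-2\langle z_{s+1}-v,Ty-v\rangle\le D_v(y). \tag{15}$$

Take $v=p$ and $y=q$, and average over $s$. In the limit, (15) becomes $\|q-Tq\|^2\le0$. Thus $q\in\Gamma$.

**Step 5. We claim that $z_0=q$.** Translate so that $q=0$, and put $LP=\sum_sP[s]z_s$. If $P$ has nonnegative coefficients, then $\|LP\|\le MP(1)$, and (15) with $v=0$ gives

$$\langle L(\omega P),Ty\rangle\ge\langle LP,y\rangle-\tfrac12P(1)D_0(y)\qquad(y\in K). \tag{16}$$

Fix $N\ge1$. For large $k$, divide $W_k$ into at most $N$ consecutive blocks, on each of which $\sum\delta_n\le2/N$. On each block $[n',n'')$, run (5) in $\mathbb C$ with multiplication by $\omega$ in place of $T$, with anchor $1$ and with initial value $0$ at time $n'$. Denote the resulting polynomials by $\hat x_n,\hat w_i,\hat y_i$. Their coefficients are nonnegative, $\hat y_i=\omega\hat w_i$ for $1\le i\le r$, and

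$$\hat x_n(1)\le 2/N,\qquad \hat w_i(1)\le\vartheta_i:=2/N+\theta_i .$$

At the end of the block, $\hat x_{n''}=\varphi_{n''}-a_{n''-1}\cdots a_{n'}\varphi_{n'}$. By (C3), (14) and dominated convergence,

$$\|L\hat x_{n''}\|\to0\quad\text{as }k\to\infty,\text{ uniformly over the blocks.} \tag{17}$$

Put $D_i=D_0(w_i)$ for $i\le r$, and $D_{r+1}=0$. By (7), (9) and the Cauchy–Schwarz inequality,

$$Z_k:=\sum\nolimits^{(k)}g_i\vartheta_i(\gamma_i+D_i)\le M/N+o(1). \tag{18}$$

Now apply Lemma 2.4 to $w_i$ and $L\hat w_i=\gamma_iz_0+\sum_j\pi_{ij}L\hat y_j$. With

$$Q_i=\sum_{j<i}\pi_{ij}\langle L(\hat y_j-\hat w_i),y_j-w_i\rangle,$$

we get

$$\langle L\hat w_i,w_i\rangle=\sum_{j<i}\pi_{ij}\langle L\hat y_j,y_j\rangle+\gamma_i\langle z_0,w_i\rangle-Q_i+\gamma_i\langle L\hat w_i,u-w_i\rangle .$$

For $1\le i\le r$, (6) and (16) give

$$\langle L\hat y_i,y_i\rangle-\langle L\hat w_i,w_i\rangle\ge-M\vartheta_i(\gamma_i+D_i).$$

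Also $\delta_n|\langle L\hat x_n,x_n\rangle|\le M\sum_ig_i\vartheta_i\gamma_i$. Lemma 3.1(i) therefore yields

$$\langle L\hat x_{n+1},x_{n+1}\rangle-\langle L\hat x_n,x_n\rangle\ge\sum_{i=1}^{r+1}g_i\big[\gamma_i\langle z_0,w_i\rangle-Q_i-M\vartheta_i(\gamma_i+D_i)\big]. \tag{19}$$

It remains to bound the terms $Q_i$. For $\omega\in\mathbb T$, apply (8) with $q=0$ to the scalar run, for which the last sum vanishes. Summing over each block, we obtain

$$\sum\nolimits^{(k)}g_i\sum_{j<i}\pi_{ij}|\hat y_j(\omega)-\hat w_i(\omega)|^2\le2\sum\nolimits^{(k)}g_i\gamma_i|\hat w_i(\omega)|\le2Z_k .$$

Integrate with respect to $\sigma$. Then (14), (9) and the Cauchy–Schwarz inequality give $\sum^{(k)}g_i|Q_i|\le M\sqrt{Z_k}$. Summing (19) over the blocks and using (17), we arrive at

$$\langle z_0,\mathcal M_k(I)\rangle\le M\big(Z_k+\sqrt{Z_k}\big)+o(1).$$

Let $k\to\infty$. By (18), $\|z_0\|^2\le M/\sqrt N$. Since $N$ is arbitrary, $z_0=0=q$.

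**Step 6. Strong convergence.** Every weak cluster point of $\mathcal M_k(I)$ lies in $\Gamma$, and $p=P_\Gamma u$. Hence, for every choice of the intervals $W_k$,

$$\limsup_k\mathcal M_k(\langle u-p,\cdot-p\rangle)\le0. \tag{20}$$

Put $s_n=\|x_n-p\|^2$ and $\ell=\limsup s_n$. Choose $n_k''\to\infty$ with $s_{n_k''}\to\ell$. By (C1) and $\delta_n\to0$, we may take $W_k=[n_k',n_k'')$ for suitable $n_k'$. Summing (8) with $q=p$ and using (6) gives

$$\sum_{n\in W_k}\delta_ns_n\le s_{n_k'}-s_{n_k''}+2\mathcal M_k(\langle u-p,\cdot-p\rangle)+\kappa\sum_{n\in W_k}\varepsilon_n .$$

By (20), the left side tends to zero.

The same two inequalities give $s_{n+1}\le s_n+M\delta_n$. Fix $t\in(0,1)$ and take a final segment of $W_k$ on which $\sum\delta_n\to t$. On this segment, $s_n\ge\ell-Mt-o(1)$. Thus $t(\ell-Mt)\le0$. Letting $t\to0$ shows that $\ell=0$. ∎

*Proof of Theorem 3.1.* All the points in (5) lie in the ball about $P_{\mathrm{Fix}(T)}u$ that contains $u$ and $x_0$. So (c) implies (a), by Proposition 3.1 with $\kappa=0$. Clearly (a) implies (b).

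Assume (b). For $Tz=\omega z$, $u=1$ and $x_0=0$, we have $x_n=\varphi_n(\omega)$. This gives (C3).

Next take $Tz=|z|$, $u=1+\mathrm i$ and $x_0=2$. Then $\mathrm{Fix}(T)=[0,\infty)$, so $x_n\to1$. Every $w_i$ satisfies $|w_i|\le2$ and $\mathrm{Im}\,w_i\ge\gamma_i$. In particular, $|w_i|-\mathrm{Re}\,w_i\ge\frac14(\mathrm{Im}\,w_i)^2$. For $t_n=\mathrm{Re}\,x_n-1$, Lemma 3.1(i) gives

$$t_{n+1}\ge(1-\delta_n)t_n+\tfrac14\sum_{i=1}^rg_i(\mathrm{Im}\,w_i)^2,\qquad t_0=1. \tag{21}$$

Hence $0\le e_n\le4t_n\to0$, which is (C2).

Finally, suppose that $\sum\delta_n<\infty$. Let $N$ be the least index such that $\delta_n<1$ for all $n\ge N$. Since $t_n\to0$, (21) forces $t_n=0$ for all $n\ge N$. Therefore $N\ge1$, $\delta_{N-1}=1$, and $g_i\,\mathrm{Im}\,w_i=0$ for $i\le r$ and $n\ge N-1$. For these $n$, Lemma 3.1(i) gives

$$\mathrm{Im}\,x_{n+1}=(1-\delta_n)\mathrm{Im}\,x_n+\delta_n .$$

Thus $\mathrm{Im}\,x_n=1$ for all $n\ge N$, which contradicts $x_n\to1$. This proves (C1). ∎

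**Corollary 3.1.** *A sequence $\{\alpha_n\}\subset[0,1]$ is acceptable if and only if $\sum\alpha_n=\infty$ and*

$$\sum_{j\in I_n}\alpha_j\omega^j\to0\qquad\text{for every }\omega\in\mathbb T\setminus\{1\} \tag{22}$$

*whenever $I_n$ are intervals of integers with $\min I_n\to\infty$ and $\sup_n\sum_{j\in I_n}\alpha_j<\infty$.*

*Proof.* Iteration (4) is Algorithm 1 with $r=1$ and $w_{n,1}=x_n$. Here $\delta_n=\alpha_n$ and $\varepsilon_n=0$, so (C2) holds. It remains to compare (C3) with (22) when $\sum\alpha_n=\infty$. The numbers $\zeta_n=\omega^{n-1}\varphi_n(\bar\omega)$ satisfy

$$\zeta_{n+1}=(1-\alpha_n)\zeta_n+\alpha_n\omega^n,\qquad\zeta_0=0. \tag{23}$$

If $\zeta_n\to0$, then summing (23) over $I_n$ gives (22).

Conversely, for $0<t<1$, let $I_n(t)$ be the set of $j<n$ such that $\prod_{j<l<n}(1-\alpha_l)>t$. This is an interval, its minimum tends to infinity, and $\sum_{j\in I_n(t)}\alpha_j\le1+\log(1/t)$. Since

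$$\zeta_n=\int_0^1\sum_{j\in I_n(t)}\alpha_j\omega^j\,dt,$$

(22) and dominated convergence give $\zeta_n\to0$. ∎

**Example 3.1.** Let $c>1$. Put $\alpha_n=1/j$ if $n=\lfloor j^c\rfloor$ with $j\ge1$, and $\alpha_n=0$ otherwise. This sequence is acceptable if and only if $c$ is not an integer.

Indeed, by (23), the $\zeta_n$ are the Cesàro means of $\omega^{\lfloor j^c\rfloor}$. If $c$ is an integer, then $j^c$ is never congruent to $2$ modulo $4$, so (C3) fails at a fourth root of unity. Otherwise $(bj^c)_j$ is uniformly distributed modulo $1$ for every real $b\neq0$ [23, Chapter 1, §3]. It follows that $\lfloor j^c\rfloor$ is uniformly distributed modulo every integer. For irrational $t$, Weyl's criterion shows that $(tj^c,j^c)$ is uniformly distributed modulo $1$ in the square. These two facts give $\zeta_n\to0$ for $\omega=e^{2\pi\mathrm it}\neq1$, with $t$ rational and irrational respectively.

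Condition (22) involves uncountably many angles. The next theorem shows that this cannot be avoided.

**Theorem 3.2.** *The acceptable sequences do not form a Borel subset of $[0,1]^{\mathbb N}$.*

*Proof.* For every finite sequence $s$ of natural numbers, choose a real number $t_s$ and an integer $N_s\ge2$, with the $N_s$ all distinct. Put

$$J_s=[t_s-N_s^{-1/2},\,t_s+N_s^{-1/2}],\qquad J_s'=[t_s-N_s^{-1},\,t_s+N_s^{-1}].$$

By induction on the length of $s$, we arrange that $J_\emptyset\subseteq[1,2]$, and that the intervals $J_{s'}$ of the immediate successors $s'$ of $s$ are disjoint subsets of $J'_s$.

Enumerate the sequences $s$, and divide $\mathbb N$ into consecutive blocks of lengths $N_s$. Given a tree $\mathcal T$, define, for $j$ in the block of $s$,

$$\alpha_j=N_s^{-1}\big(1+\mathbf 1_{\mathcal T}(s)\cos(jt_s)\big).$$

The map $\mathcal T\mapsto\{\alpha_j\}$ is continuous. Let $0<t\le\pi$, which suffices in (22) by conjugation. Summing geometric progressions shows that the $\alpha_j$ in the block of $s$ add up to $1+O(N_s^{-1})$. It also shows that, for every subinterval $I$ of this block,

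$$\sum_{j\in I}\alpha_je^{\mathrm ijt}=\frac{\mathbf 1_{\mathcal T}(s)}{2N_s}\sum_{j\in I}e^{\mathrm ij(t-t_s)}+O(N_s^{-1}), \tag{24}$$

where the implied constant depends only on $t$.

Suppose that $\mathcal T$ has no infinite branch. The nodes $s\in\mathcal T$ with $t\in J_s$ are pairwise comparable, so there are finitely many of them. For all other $s$, the sum (24) is $O(N_s^{-1/2})$. The intervals in (22) meet a bounded number of blocks. Hence $\{\alpha_j\}$ is acceptable.

Suppose that $\mathcal T$ has an infinite branch, and take $t\in\bigcap J_s'$ along it. For each node $s$ of the branch, the sum (24) over the whole block has modulus at least $\frac12\cos1-O(N_s^{-1})$. Hence $\{\alpha_j\}$ is not acceptable. Lemma 2.2 completes the proof. ∎

**Remark 3.1.** These results compare with the earlier ones as follows.

(i) The conditions in [5, 6, 7] restrict the variation of $\{\alpha_n\}$. Corollary 3.1 shows that only its distribution along rotations matters, and Example 3.1 allows arbitrarily long stretches without the anchor.

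(ii) A condition built from countably many limits, series and inequalities in the $\alpha_n$ defines a Borel set. So does convergence on countably many test problems. By Theorem 3.2, no condition of either kind is both necessary and sufficient.

(iii) The nonlinear test in Theorem 3.1(b) is needed. The scheme $x_{n+1}=\frac1{n+1}Tu+\frac n{n+1}Tx_n$ satisfies (C1) and (C3), but its limit is $P_{\mathrm{Fix}(T)}Tu$.

## 4. Application

We now determine the parameters for which (3) solves problems (1) and (2). Call the data *admissible* if, for $i=1,2$:

(i) $C_i$ is a nonempty closed convex subset of the real Hilbert space $H_i$, and $B_i$ is maximal monotone on $H_i$;

(ii) $f_i:H_i\to H_i$ is $k_i$-inverse strongly monotone, $0<\tau_i\le2k_i$ and $\mu_i>0$;

(iii) $A:H_1\to H_2$ is bounded and linear, $\beta>0$ and $\beta\|A\|^2<1$;

(iv) the set $\Omega$ of common solutions of (1) and (2) is nonempty.

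**Theorem 4.1.** *Let $\gamma_n,\lambda_n\in[0,1]$. The sequence (3) converges strongly to $P_\Omega u$ for all admissible data and all $u,x_0\in H_1$ if and only if $\sum\lambda_n\gamma_n=\infty$ and the scalar sequences*

$$e_{n+1}=(1-\lambda_n\gamma_n)e_n+\lambda_n\gamma_n^2,\qquad \varphi_{n+1}=(1-\lambda_n)\varphi_n+\lambda_n\omega\big[\gamma_n+(1-\gamma_n)\varphi_n\big],$$

*started at zero, tend to zero for every $\omega\in\mathbb T\setminus\{1\}$.*

*Proof.* These are conditions (C1)–(C3) for Algorithm 1 with $r=1$,

$$w_{n,1}=\gamma_nu+(1-\gamma_n)x_n,\qquad x_{n+1}=(1-\lambda_n)x_n+\lambda_ny_{n,1}.$$

For necessity, let $T:\mathbb C\to\mathbb C$ be nonexpansive with a fixed point. Take $H_i=C_i=\mathbb C$, $A=I$, $B_i=0$, $f_2=0$, $f_1=(I-T)/2$, $k_1=1$ and $\tau_1=2$. Then $S_1=T$, $S_2=I$ and $\Omega=\mathrm{Fix}(T)$, so Theorem 3.1 applies.

For sufficiency, put $U=I-\beta A^*(I-S_2)A$, $T=S_1U$ and $p=P_\Omega u$. The mappings $S_i$ are nonexpansive, so $I-S_2$ is $\frac12$-inverse strongly monotone. With $\nu=1-\beta\|A\|^2>0$, this gives

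$$\|Ux-Uy\|^2\le\|x-y\|^2-\beta\nu\|(I-S_2)Ax-(I-S_2)Ay\|^2. \tag{25}$$

Hence $T$ is nonexpansive, and

$$\|Ux-p\|^2\le\|x-p\|^2-\nu\|x-Ux\|^2. \tag{26}$$

Clearly $\Omega\subseteq\mathrm{Fix}(T)$. If $Tx=x$, then $\|x-p\|\le\|Ux-p\|$, so (25) gives $S_2Ax=Ax$. Consequently $Ux=x$ and $S_1x=x$. Then $\|x-p\|\le\|J^{B_1}_{\mu_1}x-p\|$, and firm nonexpansiveness of the resolvent gives $J^{B_1}_{\mu_1}x=x$. Thus $0\in B_1x$ and $x\in VI(C_1,f_1)$. The same argument applies to $Ax$. Therefore $\mathrm{Fix}(T)=\Omega$.

All the points in (3) lie in the ball about $p$ that contains $u$ and $x_0$. Put $y_{n,1}=y_n$. Then

$$\|y_n-Tw_{n,1}\|\le\gamma_n\big(\|u-Ux_n\|+\|u-x_n\|\big).$$

By (26),

$$\begin{aligned}\|y_n-p\|^2&\le\|\gamma_n(u-p)+(1-\gamma_n)(Ux_n-p)\|^2\\&\le\|w_{n,1}-p\|^2+2\gamma_n(1-\gamma_n)\|u-p\|\|x_n-Ux_n\|-\nu(1-\gamma_n)^2\|x_n-Ux_n\|^2\\&\le\|w_{n,1}-p\|^2+\nu^{-1}\gamma_n^2\|u-p\|^2 .\end{aligned}$$

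So (6) holds, and Proposition 3.1 gives $x_n\to p$. ∎

**Remark 4.1.** Suppose that $\lambda_n<1$, $\sum\lambda_n\gamma_n=\infty$ and $\gamma_n/(1-\lambda_n)\to0$. For $\omega\in\mathbb T$,

$$|1-\lambda_n+\lambda_n(1-\gamma_n)\omega|\le1-\lambda_n(1-\lambda_n)(1-\gamma_n)(1-\mathrm{Re}\,\omega).$$

By Lemma 2.3, the conditions of Theorem 4.1 hold. This covers the setting of [3, Theorem 3.1], with no assumption on $\gamma_n-\gamma_{n-1}$. It also explains the role of the Mann step: it damps the nontrivial rotations. When $\lambda_n=1$, the anchor weights must cancel these rotations themselves.

## 5. Conclusions

For one-step averaging schemes with a bounded number of stages, strong convergence to the projection of the anchor for all nonexpansive mappings with a fixed point is equivalent to three scalar conditions. This characterizes the acceptable sequences of Halpern's iteration in Hilbert spaces and the parameters of algorithm (3). Our proof does not cover inertial or adaptive coefficients, multistep memory, an unbounded number of stages, or Banach spaces.
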